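\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\title{Near-Optimal Active Preference Learning\\ with an Unknown Link Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active learning saves preference labels by inferring the preferred response in pairs that are never queried. The sharp guarantees available for this task assume a known link from reward differences to label probabilities, usually the logistic link. We remove this assumption. Consider any pool of $n$ pairs with features in $\R^d$, and any unknown increasing link whose slopes differ by a factor of at most $K$. We give a polynomial-time algorithm that, with high probability, classifies every pair correctly from $\tilde O(K^2\bar\rho)$ labels. Here $\bar\rho$ is the largest sum of inverse squared margins over a linearly independent set of pairs. The algorithm needs no differentiability of the link, no assumption on the features, and no warm-up. A matching lower bound shows that the minimax label complexity at margin $\Delta$ is $\tilde\Theta(K^2d/\Delta^2)$, whether or not the learner is told the link. On well-conditioned pools with bounded logits, the algorithm is also near-optimal on every instance, against learners that know the link is logistic. The same method gives regret $\tilde O(K\sqrt{dT})$ for single-index bandits on arbitrary finite arm sets.
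\end{abstract}

\section{Introduction}

Reward models for aligning language models are trained on human comparisons between pairs of responses. Since each comparison is expensive, a learner would like to query a few pairs and deduce the preferences in all the others.

\citet{zhao2026} formalize this as an active classification problem. Each pair has a feature vector $z$, and its label equals $1$ with probability $\psi(z^\top\theta^*)$. The goal is to recover the sign of $z^\top\theta^*$ for every pair in a pool. They pose the problem for a general monotone link $\psi$. For the logistic link, which is the Bradley--Terry--Luce (BTL) model, they prove an instance-dependent label complexity bound.

The signs do not depend on the link, but the method for finding them does. It converts observed frequencies into reward differences and combines these linearly. An error in the link therefore becomes a bias in the inferred rewards, which further labels on the same pairs do not remove. Such errors are to be expected. For example, a mixture of BTL annotators with different levels of attention does not follow the BTL model.

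This raises the question of how many labels are needed when the link is unknown. Treating the link error as generic misspecification is not enough, because a uniform guarantee can then require exponentially many queries \citep{du2020,lattimore2020}. Single-index regression controls the average error, and does not identify the individual pairs that it gets wrong.

We show that the worst-case cost of not knowing the link is only polylogarithmic. Our algorithm never estimates the link. It gives each pair a certificate that is valid for all admissible links at once, and it checks the certificates with a randomized test.

Our contributions are the following.
\begin{itemize}
\item We give an algorithm that classifies an arbitrary pool under an unknown link with $\tilde O(K^2\bar\rho)\le\tilde O(K^2d/\Delta^2)$ labels (Theorems~\ref{thm:labels} and~\ref{thm:correct}). To our knowledge, this is the first such guarantee that is nearly linear in the dimension.
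\item We show that the dependence on $K$, $d$ and $\Delta$ is optimal up to logarithms, even for a known link (Theorem~\ref{thm:minimax}). We also compare $\bar\rho$ with the complexity of individual BTL instances (Theorems~\ref{thm:instance} and~\ref{thm:separation}).
\item We obtain regret $\tilde O(K\sqrt{dT})$ for bandits with an unknown link and an arbitrary finite arm set (Theorem~\ref{thm:bandit}).
\end{itemize}

\textbf{Notation:} We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. Norms are Euclidean and logarithms are natural unless marked otherwise. The letter $C$ denotes an absolute constant. The notation $\tilde O$ hides powers of $\log(ndK)$ and logarithms of $1/\delta$, $1/\Delta$ and $T$.

\section{Related Work}

Active collection of preference labels has mostly been analyzed under the BTL model \citep{das2025,han2026}. The closest work is \citet{zhao2026}, whose bound consists of an instance-dependent term $\rho^*$ and warm-up terms of order $d^2$. It builds on experimental design for linear and logistic bandits \citep{fiez2019,jun2021}. Related thresholding problems are studied by \citet{mason2022} and \citet{rivera2024}. All of these results use a known link.

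Unknown links are the subject of single-index regression, both passive \citep{kalai2009,kakade2011} and active \citep{gajjar2024,in2026}. Those results bound an error that is averaged or summed over the inputs. \citet{zhang2025} and \citet{kallus2025} study policy optimization from preferences with an unknown link, and do not aim to label every pair of a pool.

For bandits with finitely many arms, \citet{li2017} obtain regret $\tilde O(\sqrt{dT})$ with a known, twice differentiable link. For unknown links, \citet{kang2025} rely on the distribution of the features. \citet{bakhtiari2025} obtain Bayesian regret $\tilde O(d^{2.5}\sqrt T)$ for monotone convex links.

Our algorithm borrows several ideas.
\begin{itemize}
\item \citet{kane2017} introduced the scheme of sorting a random sample, inferring a constant fraction of the pool from consecutive differences, and recursing. They also introduced its leave-one-out analysis. They assume an exact comparison oracle, and \citet{hopkins2020} allow a noisy one. We have only labels.
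\item Our regression lemma uses the log-determinant potential of online least squares \citep{azoury2001}.
\item Our probes combine randomized truncation \citep{rhee2015} with adaptive sampling near a threshold \citep{giles2019,lee2021}.
\item Running many cheap probes and a few precise ones is Levin's work investment strategy \citep[see][]{goldreich2017}.
\end{itemize}
The new ingredient is a link-free certificate that can be checked without determining the true order of the sample.

\section{Preliminaries}

Let $\cZ\subset\R^d$ be a pool of $n$ arms, each representing a prompt with two responses. A query to $z$ returns an independent Bernoulli label with mean
\[
p_z=\psi(z^\top\theta^*).
\]
Arms may be queried repeatedly. Both $\theta^*$ and $\psi$ are unknown, and $\psi(0)=1/2$. The margin of $z$ is $\Delta_z=|p_z-1/2|$. We assume $\Delta=\min_z\Delta_z>0$, but the learner is not told $\Delta$.

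\begin{definition}[$K$-regular instance]
An instance is $K$-regular if there is a $\kappa>0$ such that
\[
\kappa\le\frac{\psi(u)-\psi(u')}{u-u'}\le K\kappa
\]
for all $u\ne u'$ in an interval containing $0$ and every score $z^\top\theta^*$.
\end{definition}

The learner knows $K$ and nothing else about the link. It is convenient to invert the link. Set $G=K\kappa\,\psi^{-1}$, extended to $\R$ with slope one, and set $\vartheta=K\kappa\,\theta^*$. Then $G$ is Lipschitz and
\begin{equation}\label{eq:inverse}
G(p_z)=z^\top\vartheta\quad\text{for all }z\in\cZ,\qquad 1\le G'\le K\quad\text{almost everywhere}.
\end{equation}

\begin{definition}[$\delta$-PAC]
Let $0<\delta\le1/4$. A strategy is $\delta$-PAC on a class of instances if the following holds on each of them with probability at least $1-\delta$: the strategy stops and returns $\hat\theta$ with $\sign(z^\top\hat\theta)=\sign(z^\top\theta^*)$ for all $z\in\cZ$.
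\end{definition}

\begin{remark}
The linear link has $K=1$. The logistic link with scores in $[-B,B]$ has $K=1/(4\kappa_B)$, where $\kappa_B=\psi'(B)$. The probit link also has a $K$ that depends only on $B$. If each label comes from a random annotator, and all annotators share $\theta^*$ and have $K$-regular links, then the averaged link is $K$-regular. Theorem~\ref{thm:minimax} shows that the dependence on $K$ cannot be avoided.
\end{remark}

\subsection{Confidence Interval}

We need only Hoeffding's inequality for a single arm. If $\hat p$ is the mean of $\lceil L/\eta^2\rceil$ labels of $z$, then
\begin{equation}\label{eq:hoeffding}
\PP(|\hat p-p_z|>\eta)\le2e^{-2L}.
\end{equation}
We call $\hat p$ an \emph{$\eta$-estimate}, and we call it \emph{accurate} if $|\hat p-p_z|\le\eta$. The parameter $L$ is fixed in \eqref{eq:params} below.

\subsection{Intuition}

Suppose the learner has queried $O(d)$ reference arms $x_i$ with means $p_i$. To predict another arm, it must control a combination $\sum_ia_iG(p_i)$ with $\|a\|\le1$. For a linear link, independent errors of size $\eps$ in the $p_i$ combine into an error of size $\eps$, so about $d/\eps^2$ labels suffice. For an unknown link, the errors need not be centered, and they may line up with the signs of the $a_i$. The safe bound is then larger by the factor $\|a\|_1$, which can be of order $\sqrt d$. Compensating with more precise estimates costs $d^2/\eps^2$ labels.

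However, the same function $G$ acts on all the references. If $\sum_ia_i=0$, then
\begin{equation}\label{eq:layer}
\sum_ia_iG(p_i)=\int G'(t)F(t)\,dt,\qquad F(t)=\sum_ia_i\ind{p_i>t}.
\end{equation}
So the link matters only through the partial sums of $a$, taken in the order of the $p_i$. We will choose $a$ so that these sums are harmless for most arms. It remains to recognize the exceptional arms without paying to sort the references exactly.

For this we draw a random threshold $t$. The value $\ind{p_i>t}$ is known as soon as a confidence interval for $p_i$ excludes $t$. This is the location principle of \citet{zhao2026}, applied to a random threshold. Only about a $2^{-h}$ fraction of the references need relative precision $2^{-h}$, which costs a factor $4^h$ more labels. We follow a random $2^{-h}$ fraction of those and reweight them by $2^h$. Every level of precision then contributes the same cost and the same variance, and the extra factor of $d$ becomes a logarithmic one.

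\section{Active Preference Learning with an Unknown Link}

Our main subroutine splits a set $S\subseteq\cZ$ at a level $\tau$, with tolerance $\eps\le1/8$. It assumes that $p_z\in I:=[\tau-8\eps,\tau+8\eps]$ for every $z\in S$. Its parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
L=\lceil c_0\log(edK\log(en))\rceil,\qquad M=10^6KL,\qquad w=|I|/M,\\
r=\max\{1,\rank S\},\qquad s=1000rL,\qquad Q=\lceil3\log(20n)\rceil .
\end{gathered}
\end{equation}
The absolute constant $c_0$ is chosen so large that
\begin{equation}\label{eq:large}
L\ge5\qquad\text{and}\qquad 1000\,QsLM^2\le2^L.
\end{equation}
This is possible because $QsLM^2\le CdK^2L^4\log(en)$.

\subsection{Certificates}\label{sec:cert}

We first describe what the learner would compute if it knew the means of the references. Let $x_1,\dots,x_m\in S$ be references with means $p_1,\dots,p_m$. They are listed in the order of their $w$-estimates $c_1\le\dots\le c_m$, which we call \emph{pilots}.

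A \emph{candidate} is a pair $(z,k)\in S\times[m]$. It represents the guess that $z$ belongs directly after $x_k$ in the list. We match $z$ with $x_k$, and match the references on either side in consecutive pairs $(x_j,x_{j+1})$. These disjoint pairs are indexed by
\[
J_k=\big(\{k-2,k-4,\dots\}\cup\{k+1,k+3,\dots\}\big)\cap[m-1].
\]
The coefficients of the candidate solve the least-squares problem
\begin{equation}\label{eq:program}
\min_\alpha\ \sum_{j\in J_k,\,j<k}\alpha_j^2+M^2\sum_{j\in J_k,\,j>k}\alpha_j^2
\qquad\text{subject to}\qquad z-x_k=\sum_{j\in J_k}\alpha_j(x_{j+1}-x_j).
\end{equation}
The candidate is \emph{admissible} if this problem is feasible and has value at most $1/16$. In that case let $a=\sum_{j\in J_k}\alpha_j(e_{j+1}-e_j)\in\R^m$, where $e_j$ is the $j$th standard basis vector. Then $\|a\|\le1$ and $\sum_ia_i=0$. With $F$ as in \eqref{eq:layer} and $t$ uniform on $I$, the \emph{defect} of the candidate is
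\begin{equation}\label{eq:defect}
\Gamma=\E_t\big(|F(t)|-b(t)\big)_+,\qquad b(t)=\tfrac12\ind{t\le c_k-w}.
\end{equation}
Below $c_k$, the score of $x_k$ leaves room for errors of constant size. There is no such room above $c_k$, which is why \eqref{eq:program} penalizes the later pairs more heavily.

\begin{lemma}\label{lem:sound}
Suppose that all pilots are accurate and at least $\tau$. If $(z,k)$ is admissible and $\Gamma\le2500L/M$, then $p_z>\tau-\eps$.
\end{lemma}

The opposite conclusion, $p_z<\tau+\eps$, is certified by \emph{mirroring}. We replace each label $y$ by $1-y$ and replace $\tau$ by $1-\tau$. Relation \eqref{eq:inverse} then holds with the function $p\mapsto-G(1-p)$ and the vector $-\vartheta$.

\subsection{Algorithm Design with Unknown Means}\label{sec:design}

The learner knows $a$ and $b$, but it does not know $F$. For each reference $i$ and each depth $h\in\{0,\dots,L\}$, let $\hat p_{i,h}$ be a fresh $(|I|2^{-h})$-estimate of $p_i$. We call this array the \emph{table}. The labels for an entry are requested only when that entry is first read. Algorithm~\ref{alg:probe} reads a few entries and returns a pair $(t,\xi)$ for which $a^\top\xi$ estimates $F(t)$.

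\begin{algorithm}[ht]
\caption{\textsc{Probe} with effort $\beta$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE Draw $t$ uniformly from $I$. Set $\pi_h=\min\{1,\beta2^{-h}\}$ and $\xi=0\in\R^m$.
\FOR{$i=1,\dots,m$}
\STATE Draw $U_i$ uniformly from $[0,1]$.
\FOR{$h=0,\dots,L$, as long as $U_i\le\pi_h$}
\STATE If $|\hat p_{i,h}-t|>|I|2^{-h}$, set $\xi_i=\ind{\hat p_{i,h}>t}/\pi_h$ and leave the inner loop.
\ENDFOR
\ENDFOR
\STATE \textbf{return} $(t,\xi)$
\end{algorithmic}
\end{algorithm}

\paragraph{The test.}
For each level $q\in\{0,\dots,L-1\}$, run $2^qL$ probes with effort $5LM^22^{-q}$. The probes share the table and otherwise use independent randomness. An admissible candidate \emph{passes} if, at every level $q$, at most $400L$ probes satisfy
\begin{equation}\label{eq:alarm}
|a^\top\xi|-b(t)>2^{q+1}/M.
\end{equation}
The same probes serve all candidates.

\begin{lemma}\label{lem:test}
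Fix $m\le s$ references and their pilots. The test uses at most $50L^5m/w^2$ labels in expectation. Given a table whose entries are all accurate, each admissible candidate satisfies the following.
\begin{enumerate}
\item[(a)] If $\Gamma\le199/M$, it passes with probability at least $1-e^{-L}$.
\item[(b)] If $\Gamma>2500L/M$, it passes with probability at most $e^{-L}$.
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:split} applies the test to random references and recurses on the arms that remain.

\begin{algorithm}[ht]
\caption{\textsc{Split}$(S,\tau,\eps,\delta)$}\label{alg:split}
\begin{algorithmic}[1]
\STATE Let $V$ be the least odd integer that is at least $8\log(n/\delta)$.
\FOR{each of $V$ independent runs}
\STATE Set $S'=S$. End the run early if it is about to exceed $2000\,QL^5s/w^2$ labels.
\FOR{$Q$ rounds, or until $S'$ is empty}
\STATE Draw $s$ references independently and uniformly from $S'$, each with a fresh pilot.
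\STATE Sort those with pilot at least $\tau$, breaking ties at random. Run the test on them with a fresh table.
\STATE Mark $z\in S'$ \emph{high} if some admissible candidate $(z,k)$ passes.
\STATE Apply the mirrored test to the other references. Mark an unmarked $z\in S'$ \emph{low} if one of its candidates passes.
\STATE Remove the marked arms from $S'$.
\ENDFOR
\STATE Mark all remaining arms low.
\ENDFOR
\STATE \textbf{return} the set $S^+$ of arms marked high in a majority of the runs
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:split}
\textsc{Split} always uses at most $CK^2r\eps^{-2}L^8\log(en)\log(en/\delta)$ labels. If \eqref{eq:inverse} holds and $p_z\in I$ for all $z\in S$, then with probability at least $1-\delta$,
\[
\{z\in S:p_z\ge\tau+\eps\}\subseteq S^+\subseteq\{z\in S:p_z>\tau-\eps\}.
\]
\end{proposition}

The full procedure is Algorithm~\ref{alg:main}. Each phase halves the bound on the margins of the unclassified arms.

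\begin{algorithm}[ht]
\caption{Active preference learning with an unknown link}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cZ$, $K$, $\delta$. Set $\cZ_1=\cZ$.
\FOR{$\ell=1,2,\dots$, as long as $\cZ_\ell\ne\emptyset$}
\STATE Set $\eps_\ell=2^{-\ell-2}$ and $\delta_\ell=\delta/(4\ell^2)$.
\STATE Set $\hat y_z=+1$ for all $z\in\textsc{Split}(\cZ_\ell,\frac12+\eps_\ell,\eps_\ell,\delta_\ell)$.
\STATE Set $\hat y_z=-1$ for all $z\in\cZ_\ell\setminus\textsc{Split}(\cZ_\ell,\frac12-\eps_\ell,\eps_\ell,\delta_\ell)$.
\STATE Let $\cZ_{\ell+1}$ be the set of arms that still have no sign.
\ENDFOR
\STATE \textbf{Output:} any $\hat\theta$ with $\hat y_z\,z^\top\hat\theta\ge1$ for all $z\in\cZ$, or $0$ if there is none
\end{algorithmic}
\end{algorithm}

We measure the difficulty of an instance by
\[
\bar\rho=\max\Big\{\sum_{z\in\mathcal B}\Delta_z^{-2}:\ \mathcal B\subseteq\cZ\text{ is linearly independent}\Big\}\le\frac d{\Delta^2},
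\]
and we write $\ell^*=\lfloor\log_2(1/\Delta)\rfloor$.

\begin{theorem}[Label complexity]\label{thm:labels}
On every $K$-regular instance, with probability at least $1-\delta$, Algorithm~\ref{alg:main} stops after at most
\[
C\,K^2\bar\rho\;L^8\log(en)\log(en\ell^*/\delta)
\]
labels, where $L=O(\log(edK\log(en)))$.
\end{theorem}

\begin{theorem}[Correctness]\label{thm:correct}
On the same event, $\sign(z^\top\hat\theta)=\sign(z^\top\theta^*)$ for all $z\in\cZ$. Hence Algorithm~\ref{alg:main} is $\delta$-PAC on the class of $K$-regular instances.
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. Since $2^L$ is polynomial in $d$, $K$ and $\log n$, each phase runs polynomially many probes and solves polynomially many least-squares problems. The output step is a linear program.

The bound has no additive term of order $d^2$. On the canonical instance of \citet{zhao2026}, where $z_i=e_i$ and $\theta^*=(1,\dots,1,\eps)$, it gives their rate $\tilde O(d+\eps^{-2})$ without knowledge of the link.

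\begin{remark}\label{rem:anytime}
The first $\ell$ phases always use $\tilde O(K^2d\,4^\ell)$ labels. With probability at least $1-\delta$, they assign no wrong sign and classify every arm with $\Delta_z\ge2^{-\ell-1}$. This statement needs no lower bound on the margins. If a lower bound $\Delta$ is known, stopping after phase $\ell^*$ gives a $\delta$-PAC strategy that never uses more than $\tilde O(K^2d/\Delta^2)$ labels.
\end{remark}

\subsection{Near-optimality}

The results of this subsection are proved in Appendix~\ref{app:lower}. We write $N$ for the total number of labels. The first result matches Remark~\ref{rem:anytime} in all three parameters, and it applies to learners that are told the link.

\begin{theorem}[Worst case]\label{thm:minimax}
Let $d$ be sufficiently large, $1\le K\le e^{d/200}$ and $0<\Delta\le1/12$. There is a family of $K$-regular instances with margins at least $\Delta$, all sharing one link and one pool of at most $2K^2d$ arms, with the following property. Every strategy that is $\delta$-PAC on the family has, on one of its instances,
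\[
\E N\ge\frac{K^2(d-1)}{256\,\Delta^2}\log\frac1{2.4\delta}.
\]
\end{theorem}

We next compare with individual BTL instances. For a pool $S$, the complexity term of \citet{zhao2026} is
\[
\rho^*(S)=\min_\lambda\max_{z\in S}\frac{z^\top\big(\sum_{x\in S}\lambda_x\psi'(x^\top\theta^*)xx^\top\big)^{-1}z}{(z^\top\theta^*)^2},
\]
where $\lambda$ ranges over distributions on $S$ and the inverse is taken on the span of $S$. Up to constants depending on the logit bound, $\bar\rho$ is the value of this term on the hardest sub-pool. When the hardest arms are well conditioned, it is also a lower bound for the pool itself.

\begin{theorem}[Individual instances]\label{thm:instance}
Let $\psi$ be logistic, and suppose that $\|z\|\le1$ and $|z^\top\theta^*|\le B$ for all $z\in\cZ$.
\begin{enumerate}
\item[(a)] We have $\bar\rho/4\le\max_{S\subseteq\cZ}\rho^*(S)\le\bar\rho/(3\kappa_B)$.
\item[(b)] Suppose that the $k\le d$ arms of smallest margin form a matrix with least singular value $\sigma>0$. Then every strategy that is $\delta$-PAC on logistic instances satisfies, at $\theta^*$,
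\[
\E N\ge8\kappa_B^2\sigma^2\,\frac kd\,\bar\rho\,\log\frac1{2.4\delta}.
\]
\end{enumerate}
\end{theorem}

For example, draw $n\ge d$ arms independently and uniformly from $\{\pm d^{-1/2}\}^d$, with $n$ polynomial in $d$. With high probability, every set of $k=\Omega(d/\log n)$ arms has least singular value at least $1/2$ \citep{baraniuk2008}. On such a pool and for fixed $B$, Theorem~\ref{thm:labels} is within logarithmic factors of the BTL lower bound at every $\theta^*$ with logits in $[-B,B]$.

On other pools $\rho^*(\cZ)$ can be much smaller than $\bar\rho$. A learner that does not know the link cannot always obtain this saving.

\begin{theorem}[$\rho^*$ is not attainable in general]\label{thm:separation}
For every $0<\eta\le1/3$ and $0<\gamma\le1/10$, there is a $2$-regular logistic instance with three arms in $\R^2$ and $\rho^*(\cZ)\le4\eta^2\bar\rho$, on which every strategy that is $\delta$-PAC on $2$-regular instances has
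\[
\E N\ge\frac{\bar\rho}{28}\log\frac1{2.4\delta}.
\]
This holds even if the link is promised to be within $\gamma/2$ of the logistic link on the range of the scores.
\end{theorem}

\section{Single-Index Bandits}

\textsc{Split} uses only \eqref{eq:inverse} and Hoeffding's inequality, and it works at any level $\tau$. It therefore also applies to reward feedback. Suppose that pulling $z\in\cZ$ gives an independent reward in $[0,1]$ with mean $p_z=\psi(z^\top\theta^*)$. The link is unknown and satisfies the slope condition with ratio $K$, and $\psi(0)$ is arbitrary.

\begin{theorem}\label{thm:bandit}
For every set of $n$ arms in $\R^d$ and every horizon $T\ge2$, there is a polynomial-time algorithm with
\[
\E\sum_{i=1}^T\Big(\max_{z\in\cZ}p_z-p_{z_i}\Big)\le CKL^4\sqrt{dT\log(en)\log(enT)},
\]
where $z_i$ is the arm pulled at time $i$.
\end{theorem}

The proof is in Appendix~\ref{app:bandit}. For $T\ge d$, regret of order $\sqrt{dT}$ is unavoidable already for $d$ independent arms and a known linear link \citep{auer2002}.

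\section{Conclusion}

We showed that every pair in an arbitrary pool can be classified at the minimax label complexity, up to logarithms, with no knowledge of the link beyond a bound on the ratio of its slopes. The guarantee adapts to the margins of the instance and extends to regret minimization. Our constants and logarithmic factors are large, and we do not propose the algorithm for practical use in its present form. It also queries the same pair many times. It would be useful to know whether a simple greedy rule achieves the same bound, and what is possible when each pair can be labeled only once.

\appendix
\part*{Appendix}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorems~\ref{thm:labels} and~\ref{thm:correct}}

\begin{proof}
Let $S_\ell=\{z\in\cZ:\Delta_z\le2^{-\ell}\}$, so that $\cZ_1=S_1$. Suppose $\cZ_\ell\subseteq S_\ell$. Then every $z\in\cZ_\ell$ has $|p_z-(\frac12\pm\eps_\ell)|\le5\eps_\ell$, and Proposition~\ref{prop:split} applies to both calls in phase $\ell$. If both calls succeed, every sign assigned in this phase is correct, and every arm with $\Delta_z\ge2\eps_\ell=2^{-\ell-1}$ receives a sign. Hence $\cZ_{\ell+1}\subseteq S_{\ell+1}$.

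Summing over the first call that fails, all calls succeed with probability at least $1-\sum_\ell2\delta_\ell\ge1-\delta$. We work on this event. Since $S_\ell=\emptyset$ for $\ell>\ell^*$, the algorithm stops after at most $\ell^*$ phases, with all signs correct. A positive multiple of $\theta^*$ is feasible for the final linear program, and every feasible point has the correct signs. This proves Theorem~\ref{thm:correct}.

To count labels, scan the arms in order of increasing margin, and keep each arm that is linearly independent of those already kept. The resulting set $\mathcal B$ satisfies $|\mathcal B\cap S_\ell|=\rank S_\ell$ for all $\ell$. Therefore
\begin{equation}\label{eq:ranks}
\sum_{\ell\ge1}4^\ell\rank S_\ell=\sum_{z\in\mathcal B}\ \sum_{\ell\ge1:\,2^\ell\le1/\Delta_z}4^\ell\le\frac43\bar\rho .
\end{equation}
By Proposition~\ref{prop:split}, phase $\ell\le\ell^*$ uses at most $CK^24^\ell\rank(S_\ell)L^8\log(en)\log(en\ell^*/\delta)$ labels. Summing with \eqref{eq:ranks} proves Theorem~\ref{thm:labels}.
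\end{proof}

\subsection{Proof of Proposition~\ref{prop:split}}

\begin{proof}
The number of labels is at most $2000\,VQL^5s/w^2$. Substituting \eqref{eq:params} gives the stated bound.

Call a mark \emph{wrong} if it is high and $p_z\le\tau-\eps$, or if it is low and $p_z\ge\tau+\eps$. Fix $z\in S$. We show that one run gives $z$ a wrong mark with probability at most $1/4$. We analyze the run without its label limit, and account for the limit at the end.

\emph{Soundness.} Condition on the start of a round. We regard both tables as drawn in advance. There are $s(L+2)$ pilots and table entries in total, and $z$ has at most $s$ candidates. If all estimates are accurate, Lemma~\ref{lem:sound} shows that a wrong mark requires a candidate with $\Gamma>2500L/M$ to pass. By \eqref{eq:hoeffding}, Lemma~\ref{lem:test}(b) and \eqref{eq:large}, the probability that some round marks $z$ wrongly is at most
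\[
Q\big(2s(L+2)e^{-2L}+se^{-L}\big)\le1/20 .
\]

\emph{Progress.} Condition on the set $S'$ at the start of a round. For the analysis only, draw one more arm $x_0$ uniformly from $S'$, with its own pilot. Break ties using independent uniform tags, so that the $s+1$ draws are exchangeable. Divide them into the upper group and the mirrored lower group, and sort each group.

By \eqref{eq:hoeffding} and \eqref{eq:large}, all $s+1$ pilots are accurate with probability at least $0.99$. On this event, apply Lemma~\ref{lem:good} below to each group. The number of draws that are not good in the sense of that lemma is at most
\[
2+204\,r\log M+\frac{s+1}4\le206\,rL+\frac{s+1}4\le\frac{s+1}2 .
\]
By exchangeability, $x_0$ is good with probability at least $0.49$.

Deleting $x_0$ leaves exactly the references used by the algorithm. So a good $x_0$ has an admissible candidate with $\Gamma\le199/M$. The relevant table is accurate with probability at least $0.99$, and Lemma~\ref{lem:test}(a) then applies. Hence $x_0$ is marked with probability at least $1/3$.

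Since $x_0$ is uniform and independent of the round, the round removes at least a third of $S'$ in expectation. The probability that any arm survives all $Q$ rounds is therefore at most $n(2/3)^Q\le1/20$.

\emph{The label limit.} The pilots of a round use at most $2Ls/w^2$ labels. By Lemma~\ref{lem:test}, the whole run uses at most $52\,QL^5s/w^2$ labels in expectation. By Markov's inequality, it exceeds the limit with probability at most $1/20$.

Thus each run marks $z$ wrongly with probability at most $3/20<1/4$. By Hoeffding's inequality, the majority is wrong with probability at most $e^{-V/8}\le\delta/n$. A union bound over $z\in S$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:good}
Let $x_1,\dots,x_m\in S$ have accurate pilots $c_1\le\dots\le c_m$. For $i\ge2$, delete entry $i$ from the list and form the candidate $(x_i,i-1)$ from the remaining entries. Call $i$ \emph{good} if this candidate is admissible and has $\Gamma\le199/M$. Then at most $1+102\,r\log M+m/4$ indices in $[m]$ are not good.
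\end{lemma}

\begin{proof}
Put $v_g=x_{g+1}-x_g$ for $g\in[m-1]$. After entry $g+1$ is deleted, problem \eqref{eq:program} for the candidate $(x_{g+1},g)$ expresses $v_g$ through the vectors $v_j$ with $j\ne g$ and $j\equiv g\pmod2$. It is therefore the problem of Lemma~\ref{lem:regression} below, applied to one parity class of the $v_j$.

Fix a parity class and let $\cG$ be the set given by that lemma. It omits at most $51\,r\log M$ indices of the class. For $j$ in the class, define
\[
y_i(t)=\ind{p_i>t}-\ind{c_i>t},\qquad Y_j(t)=y_{j+1}(t)-y_j(t),\qquad D(t)=\sum_jY_j(t)^2 .
\]
The pairs $\{j,j+1\}$ in the class are disjoint, and $\E_ty_i(t)^2\le w/|I|=1/M$. Hence $\E_tD(t)\le2m/M$.

For $g\in\cG$, write the function $F$ of the candidate $(x_{g+1},g)$ as $F_g=P_g+\hat Y_g$, where
\[
P_g(t)=\sum_{j\ne g}\alpha^{(g)}_j\ind{c_j\le t<c_{j+1}},\qquad \hat Y_g(t)=\sum_{j\ne g}\alpha^{(g)}_jY_j(t).
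\]
At most one term of $P_g(t)$ is nonzero. Admissibility therefore gives $|P_g(t)|\le1/4$ for all $t$. For $t\ge c_g$ only indices $j>g$ can contribute, so $|P_g(t)|\le1/(4M)$ there. Lemma~\ref{lem:regression} also gives $\sum_{g\in\cG}\hat Y_g(t)^2\le6D(t)$.

Fix $t$, and let $\phi_g=(|F_g(t)|-\frac12\ind{t\le c_g-w})_+$. Each $g\in\cG$ falls into one of four cases.
\begin{enumerate}
\item If $t\le c_g-w$, then $\phi_g\le(|\hat Y_g|-\frac14)_+\le\hat Y_g^2$.
\item If $c_g-w<t\le c_g+w$, then $\phi_g\le\frac14+|\hat Y_g|\le\frac12+\hat Y_g^2$.
\item If $c_g+w<t\le c_{g+1}+w$, then $\phi_g\le\frac1{4M}+\sqrt{6D}\le\frac1{4M}+3D$, because $D$ is a nonnegative integer. At most one $g$ falls into this case.
\item If $t>c_{g+1}+w$, then $\phi_g\le\frac1{4M}+|\hat Y_g|\le\frac1{2M}+M\hat Y_g^2$. The indices $j$ with $t>c_{j+1}+w$ form an initial segment of the class, and $Y_j(t)=0$ on this segment. By Lemma~\ref{lem:regression}, the sum of $\hat Y_g^2$ over this case is at most $6D/M^2$.
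\end{enumerate}
Adding the four cases and using $M\ge6$, we obtain
\[
\sum_{g\in\cG}\phi_g\le10D(t)+\frac12\sum_{g\in\cG}\ind{|t-c_g|\le w}+\frac{|\cG|}{2M}.
\]
Taking the expectation over $t$, the defects in this class sum to at most $(20m+\frac32|\cG|)/M$. Over both classes they sum to at most $42m/M$. So at most $42m/199\le m/4$ of them exceed $199/M$. Adding the index $i=1$ and the omitted indices of both classes gives the claim.
\end{proof}

\begin{lemma}\label{lem:regression}
Let $v_1,\dots,v_m$ span a space of dimension at most $r$, and let $M\ge2$. For each $i$, consider the problem
\[
\min_\alpha\ \sum_{j<i}\alpha_j^2+M^2\sum_{j>i}\alpha_j^2\qquad\text{subject to}\qquad v_i=\sum_{j\ne i}\alpha_jv_j .
\]
There is a set $\cG\subseteq[m]$ with $m-|\cG|\le51\,r\log M$ such that, for each $i\in\cG$, this problem has a solution $\alpha^{(i)}$ of value at most $1/16$. Moreover, for all $Y\in\R^m$ and $k\in[m]$,
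\[
\sum_{i\in\cG,\,i\le k}\Big(\sum_{j\ne i}\alpha^{(i)}_jY_j\Big)^2\le6W_k,\qquad W_k:=\sum_{j\le k}Y_j^2+M^{-2}\sum_{j>k}Y_j^2 .
\]
\end{lemma}

\begin{proof}
We work in the span of the $v_j$, which we may assume is nonzero. For $0\le i\le m$, let $\omega_{ij}=1$ if $j\le i$ and $\omega_{ij}=M^{-2}$ otherwise. Put $A_i=\sum_j\omega_{ij}v_jv_j^\top$, and put $\lambda_i=v_i^\top A_i^{-1}v_i$ for $i\ge1$.

We have $\det A_{i-1}=(1-(1-M^{-2})\lambda_i)\det A_i$ and $A_m=M^2A_0$. Hence
\[
\frac34\sum_i\lambda_i\le\log\frac{\det A_m}{\det A_0}\le2r\log M .
\]
So $\cG=\{i:\lambda_i\le1/17\}$ omits at most $51\,r\log M$ indices.

For $i\in\cG$ and $j\ne i$, set
\[
\alpha^{(i)}_j=\frac{\omega_{ij}\,v_j^\top A_i^{-1}v_i}{1-\lambda_i}.
\]
Direct substitution gives
\[
\sum_{j\ne i}\alpha^{(i)}_jv_j=v_i,\qquad \sum_{j\ne i}\frac{(\alpha^{(i)}_j)^2}{\omega_{ij}}=\frac{\lambda_i}{1-\lambda_i}\le\frac1{16}.
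\]
The ratio $\alpha^{(i)}_j/\omega_{ij}$ is a linear function of $v_j$, which is the Lagrange condition. So $\alpha^{(i)}$ is the unique minimizer.

Now fix $Y$, and let $\mathcal L_i=\min_u\sum_j\omega_{ij}(Y_j-v_j^\top u)^2$. The minimizer is $u_i=A_i^{-1}\sum_j\omega_{ij}Y_jv_j$. Let $R_i=Y_i-v_i^\top u_i$. Evaluating the objective of $\mathcal L_{i-1}$ at $u_i$ shows that
\[
\mathcal L_i\ge\mathcal L_{i-1}+(1-M^{-2})R_i^2 .
\]
Taking $u=0$ shows that $\mathcal L_k\le W_k$. Therefore $\sum_{i\le k}R_i^2\le\frac43W_k$. Finally, for $i\in\cG$,
\[
\sum_{j\ne i}\alpha^{(i)}_jY_j=\frac{v_i^\top u_i-\lambda_iY_i}{1-\lambda_i}=Y_i-\frac{R_i}{1-\lambda_i}.
\]
The square of this quantity is at most $2Y_i^2+3R_i^2$. Summing over $i\in\cG$ with $i\le k$ gives at most $6W_k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sound}}

\begin{proof}
Take the inner product of the constraint in \eqref{eq:program} with $\vartheta$. By \eqref{eq:inverse} and \eqref{eq:layer},
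\[
G(p_z)=G(p_k)+\int G'(t)F(t)\,dt .
\]
Every reference has $p_i\in I$ and $p_i\ge\tau-w\ge\tau-\eps/2$. Since $\sum_ia_i=0$, the function $F$ vanishes outside $I\cap[\tau-\eps,\infty)$. On that set we use $F\ge-b-(|F|-b)_+$. We also have $p_k\ge c_k-w\ge\tau-\eps/2$. Hence
\begin{align*}
G(p_z)-G(\tau-\eps)&\ge\int_{\tau-\eps}^{c_k-w}G'(t)\,dt-\frac12\int_{\tau-\eps}^{c_k-w}G'(t)\,dt-K|I|\,\Gamma\\
&\ge\frac\eps4-16K\eps\,\Gamma .
\end{align*}
This is positive, because $\Gamma\le2500L/M=1/(400K)$. Since $G$ is increasing, $p_z>\tau-\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}

\begin{proof}
Condition on the entire table, so that the probes are independent.

\emph{Cost.} Let $h_i(t)$ be the least $h\le L$ with $|\hat p_{i,h}-t|>|I|2^{-h}$, and let $h_i(t)=L+1$ if there is none. If $h_i(t)\ge h\ge1$, then $t$ lies within $|I|2^{1-h}$ of $\hat p_{i,h-1}$. Therefore
\begin{equation}\label{eq:depth}
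\PP_t(h_i(t)\ge h)\le4\cdot2^{-h}\qquad\text{for }0\le h\le L+1 .
\end{equation}
A probe reads $\hat p_{i,h}$ only if $h_i(t)\ge h$ and $U_i\le\pi_h$. Since $|I|\le2$ and $L\ge5$, this entry costs at most $2L4^h/|I|^2$ labels. So a probe with effort $\beta$ has expected cost at most
\[
m\sum_{h=0}^L4\cdot2^{-h}\cdot\beta2^{-h}\cdot\frac{2L4^h}{|I|^2}\le\frac{10L^2m\beta}{|I|^2}.
\]
The efforts of all probes in the test sum to $5L^3M^2$. This gives the bound $50L^5m/w^2$, for every table.

\emph{Error of one probe.} Now suppose that the table is accurate. If $h_i=h_i(t)\le L$, then $\hat p_{i,h_i}$ and $p_i$ lie on the same side of $t$. Since $\pi_h$ is nonincreasing in $h$,
\[
\xi_i=\ind{p_i>t}\,\frac{\ind{U_i\le\pi_{h_i}}}{\pi_{h_i}} .
\]
Given $t$, this has mean $\ind{p_i>t}$ and variance at most $1/\pi_{h_i}-1\le2^{h_i}/\beta$. If $h_i=L+1$, then $\xi_i=0$.

The $\xi_i$ are independent given $t$, and $\|a\|\le1$. By Cauchy--Schwarz, the squared bias of $a^\top\xi$ given $t$ is at most the number of $i$ with $h_i=L+1$. Averaging over $t$ with \eqref{eq:depth}, we get
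\begin{equation}\label{eq:mse}
\E\big(a^\top\xi-F(t)\big)^2\le\frac{4(L+1)}\beta+2m2^{-L}\le\frac{5L}\beta .
\end{equation}
The last step uses $L\ge5$ and $2m\beta\le10sLM^2\le2^L$.

\emph{The two guarantees.} Let $\phi(t)=(|F(t)|-b(t))_+$ and $\eta_q=2^q/M$. Let $P_q$ be the probability that a probe of level $q$ satisfies \eqref{eq:alarm}. By \eqref{eq:mse} and Markov's inequality, such a probe has $|a^\top\xi-F(t)|>\eta_q$ with probability at most $2^{-q}$. Hence
\begin{equation}\label{eq:sandwich}
\PP_t(\phi>3\eta_q)-2^{-q}\le P_q\le\PP_t(\phi>\eta_q)+2^{-q}.
\end{equation}
The number of probes of level $q$ that satisfy \eqref{eq:alarm} is binomial with mean $2^qLP_q$.

For (a), Markov's inequality and \eqref{eq:sandwich} give $P_q\le200\cdot2^{-q}$. Each count then has mean at most $200L$. By the Chernoff bound, some count exceeds $400L$ with probability at most $Le^{-200L/3}\le e^{-L}$.

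For (b), suppose first that $P_q<800\cdot2^{-q}$ for all $q<L$. We have $\phi\le\|a\|_1\le\sqrt s\le3\eta_L$ by \eqref{eq:large}. So \eqref{eq:sandwich} gives
\[
\Gamma=\int_0^\infty\PP_t(\phi>x)\,dx\le3\eta_0+\sum_{q=0}^{L-1}3\eta_q\cdot801\cdot2^{-q}\le\frac{2500L}M ,
\]
contrary to the hypothesis. Thus some count has mean at least $800L$. By the Chernoff bound, it is at most $400L$ with probability at most $e^{-100L}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}

\begin{proof}
Inequality \eqref{eq:hoeffding} holds for rewards in $[0,1]$, so Proposition~\ref{prop:split} remains valid. We maintain a set $S$ that contains an optimal arm, and an interval $[\mu,\mu+W]$ that contains the means of all arms in $S$. Initially $S=\cZ$ and the interval is $[0,1]$.

In each phase, set $\eps=W/8$ and $\tau=\mu+W/2$, and call $\textsc{Split}(S,\tau,\eps,T^{-2})$.
\begin{itemize}
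\item If the result is empty, all means in $S$ are below $\tau+\eps$. Replace the interval by $[\mu,\mu+5W/8]$.
\item Otherwise the optimal mean exceeds $\tau-\eps$. Replace $S$ by $\textsc{Split}(S,\tau-2\eps,\eps,T^{-2})$. This keeps the optimal arm, and keeps only arms with mean above $\tau-3\eps$. Replace the interval by $[\mu+W/8,\mu+W]$.
\end{itemize}
In both calls, all means in $S$ are within $6\eps$ of the splitting level, as Proposition~\ref{prop:split} requires. The algorithm stops at time $T$. If $S$ ever becomes empty, it pulls arbitrary arms.

At most $T$ calls are made. So some call fails with probability at most $1/T$, which adds at most $1$ to the expected regret. Suppose that all calls succeed, and let $A=CK^2dL^8\log(en)\log(enT)$. A phase of width $W$ makes at most $A/W^2$ pulls, each with regret at most $W$. Each new width is at most $7/8$ of the previous one. For any $W_0>0$, the phases with $W\ge W_0$ therefore contribute at most $8A/W_0$, and the others contribute at most $TW_0$. Taking $W_0=\sqrt{A/T}$ completes the proof.
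\end{proof}

\section{Lower bounds}\label{app:lower}

We use Lemma~1 of \citet{kaufmann2016} in the following form. Suppose that a strategy is $\delta$-PAC on two instances with the same pool, with means $p$ and $p'$, and with different sign vectors. Let $N_z$ be the number of queries to $z$. Then
\begin{equation}\label{eq:transport}
\sum_z\E_p[N_z]\,\mathrm{kl}(p_z,p'_z)\ge\log\frac1{2.4\delta},
\end{equation}
where $\mathrm{kl}$ is the Bernoulli relative entropy. We also use $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. For the logistic link we use $\mathrm{kl}(\psi(u),\psi(u'))\le(u-u')^2/8$, which follows from $\psi'\le1/4$.

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
Let $m=\lceil K^2\rceil$ and $n=m(d-1)$. Let $v_1,\dots,v_n$ be the union of $m$ independent uniformly random orthonormal bases of $\R^{d-1}$. Two vectors from different bases have $|v_i^\top v_j|>1/4$ with probability at most $2e^{-(d-1)/32}$. For large $d$ and $K\le e^{d/200}$, we have $n^2e^{-(d-1)/32}<1$. We may therefore fix the bases so that
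\[
|v_i^\top v_j|\le\frac14\quad\text{for }i\ne j,\qquad\sum_i(v_i^\top v_j)^2=m\quad\text{for all }j.
\]

The arms are $z_j=(1,v_j)$. The link is continuous with $\psi(0)=1/2$. It has slope $1$ on $[-\Delta,\Delta]$ and slope $1/K$ on the rest of $[-3\Delta,3\Delta]$. The parameters of the family are
\[
\theta^0=(2\Delta,0),\qquad\theta^i=(2\Delta,-4\Delta v_i)\quad\text{for }i\in[n].
\]
Under $\theta^0$ every score equals $2\Delta$. Under $\theta^i$ the score of $z_i$ is $-2\Delta$, and all other scores lie in $[\Delta,3\Delta]$. So all margins are at least $\Delta$, and all means lie in $[1/4,3/4]$.

Passing from $\theta^0$ to $\theta^i$ changes the mean of $z_i$ by at most $4\Delta$. For $j\ne i$, it changes the mean of $z_j$ by $4\Delta|v_i^\top v_j|/K$. Hence, for every $j$,
\[
\sum_{i=1}^n\mathrm{kl}\big(\psi(z_j^\top\theta^0),\psi(z_j^\top\theta^i)\big)\le\frac{16}3\Big(16\Delta^2+\frac{16\Delta^2m}{K^2}\Big)\le256\Delta^2 .
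\]
Summing \eqref{eq:transport} over $i$ gives $256\Delta^2\,\E_{\theta^0}N\ge n\log\frac1{2.4\delta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:instance}}

\begin{proof}
Write $u_z=z^\top\theta^*$. For the logistic link, $\kappa_B|u_z|\le\Delta_z\le|u_z|/4$. Also
\[
\psi'(u_z)u_z^2=\frac{(u_z/2)^2}{\cosh^2(u_z/2)}\le\tanh^2(u_z/2)=4\Delta_z^2 .
\]

(a) If $S$ is linearly independent, the ratio for $z$ in the definition of $\rho^*(S)$ equals $1/(\lambda_z\psi'(u_z)u_z^2)$. Thus
\[
\rho^*(S)=\sum_{z\in S}\frac1{\psi'(u_z)u_z^2}\ge\frac14\sum_{z\in S}\Delta_z^{-2},
\]
which gives the first inequality.

For the second, fix any $S\subseteq\cZ$. Let $r_\ell=\rank(S\cap S_\ell)$, with $S_\ell$ as in \eqref{eq:ranks}. By the theorem of \citet{kiefer1960}, each nonempty $S\cap S_\ell$ carries a distribution $\lambda^\ell$ with $zz^\top\preceq r_\ell\sum_x\lambda^\ell_xxx^\top$ for all $z\in S\cap S_\ell$. By \eqref{eq:ranks}, the measure $\nu=\sum_\ell4^{\ell+1}r_\ell\lambda^\ell$ has mass at most $16\bar\rho/3$. An arm $z\in S$ with $2^{-\ell-1}<\Delta_z\le2^{-\ell}$ satisfies
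\[
z^\top\Big(\sum_x\nu_xxx^\top\Big)^{-1}z\le4^{-\ell-1}\le\frac{u_z^2}{16}.
\]
Normalizing $\nu$ and using $\psi'(u_x)\ge\kappa_B$ gives $\rho^*(S)\le\bar\rho/(3\kappa_B)$.

(b) Let $z_1,\dots,z_k$ be the arms of smallest margin, and let $v_1,\dots,v_k$ be the dual basis in their span. Then $\sum_i(x^\top v_i)^2\le\sigma^{-2}$ for every arm $x$. For $\eta>0$, the parameter $\theta^*-(1+\eta)u_{z_i}v_i$ reverses the sign of $z_i$. It has no zero margin for all but finitely many $\eta$. Applying \eqref{eq:transport} and letting $\eta\to0$ gives
\[
\sum_x\E[N_x]\,(x^\top v_i)^2\ge\frac8{u_{z_i}^2}\log\frac1{2.4\delta}\ge\frac{8\kappa_B^2}{\Delta_{z_i}^2}\log\frac1{2.4\delta}.
\]
A linearly independent set has at most $d$ elements, so $\sum_{i\le k}\Delta_{z_i}^{-2}\ge(k/d)\bar\rho$. Summing over $i\le k$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:separation}}

\begin{proof}
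Take $z_1=(1,0)$, $z_2=(0,1)$, $z_3=\eta(2,-1)$ and $\theta^*=(1/2,1-\gamma)$, with the logistic link $\psi$. The score of $z_3$ is $\eta\gamma$. On $[-1,1]$ we have $0.19\le\psi'\le1/4$. So the instance is $2$-regular, and
\[
\frac{16}{(\eta\gamma)^2}\le\bar\rho\le\frac{56}{(\eta\gamma)^2}.
\]
The uniform design on $z_1$ and $z_2$ shows that $\rho^*(\cZ)\le53/\gamma^2\le4\eta^2\bar\rho$.

Let $g$ be the odd function that is the identity on $[0,1/2]$, is affine on $[1/2,1+\gamma]$, and has $g(1+\gamma)=1-\gamma$. Its slopes lie in $[2/3,1]$. Consider the alternative with parameter $(1/2,1+\gamma)$ and link $\psi\circ g$. It is $2$-regular, because $\frac14\le2\cdot0.19\cdot\frac23$. Its link is within $\gamma/2$ of $\psi$ on $[-1-\gamma,1+\gamma]$.

The means of $z_1$ and $z_2$ are the same in the two instances, while the score of $z_3$ becomes $-\eta\gamma$. By \eqref{eq:transport},
\[
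\E N\ge\frac2{(\eta\gamma)^2}\log\frac1{2.4\delta}\ge\frac{\bar\rho}{28}\log\frac1{2.4\delta}.\qedhere
\]
\end{proof}

\end{document}
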